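# The Exponential Cost of Learning under Targeted $p$-Resetting Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahloujifar, Diochnos and Mahmoody (ALT'18) studied $p$-tampering attacks and a restricted form of them called $p$-resetting. A resetting adversary reaches each training example with probability $p$, and all it can do is exchange that example for a fresh honest one. They showed that non-targeted attacks of these kinds cost a consistent learner only a constant factor in sample size, and they asked what happens when the adversary knows the test example.

In this work, we show that the cost can become exponential. We construct classes of VC dimension at most $d$ on which a targeted $p$-resetting attack holds the error of every learner near $1/2$ until it has seen $\exp(\Omega(p^2d))$ examples. For halfspaces we prove a lower bound of $\exp(\Omega((p^2d)^{1/3}))$. We also show that the exponent $p^2d$ is optimal: for $p$ bounded away from $1$, the worst-case sample complexity for constant error is $d^{\Theta(1)}\cdot\exp(\Theta(p^2d))$. It is therefore polynomial exactly when $p=O(\sqrt{(\log d)/d})$.

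## 1 Introduction

In Valiant's PAC model [Val84], a class of VC dimension $d$ can be learned to constant error from $O(d)$ examples [BEHW89]. How much of this guarantee survives an adversary has been studied since Valiant's work on malicious noise [Val85]. Kearns and Li [KL93] proved lower bounds in that model by making two different targets induce the same distribution of training data. Their adversary supplies wrong labels to do so. We use the same principle with an adversary that cannot supply any example of its own.

**$p$-tampering and $p$-resetting attacks.** A $p$-tampering adversary [MM17] controls each training example with independent probability $p$, and must use examples from the support of the data distribution $D$. Mahloujifar, Diochnos and Mahmoody [MDM18], following work on resettable sources [BGZ16], singled out the case of *$p$-resetting*. Here the adversary either keeps the example or has it redrawn from $D$, once. This changes the probability of each example by a factor between $1-p$ and $1+p$. In particular, the adversary can neither hide a likely example nor introduce an unlikely one.

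**Learning under targeted attacks.** The positive result of [MDM18] implies that, for constant $p<1$, $O(d)$ examples still suffice under $p$-tampering. It assumes that the adversary does not know the test example, and one of the open questions of that paper is whether the assumption can be removed. Resetting is the weakest attack considered there, so it is the most favorable case for such an extension. We ask how many examples are needed to learn under *targeted* $p$-resetting.

### 1.1 Our Results

**An exponential lower bound.** Our main result (Theorem 1) gives, for every large $m$, a finite binary class of VC dimension $O(p^{-2}\log m)$ on which every learner with $n$ examples has targeted error at least $1/2-4n/m$. The learner may be improper, randomized and computationally unbounded. The attack does not depend on the learner and keeps no state, so the training examples remain independent and identically distributed.

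**Halfspaces.** Superpolynomial cost also occurs for a standard class. Halfspaces in dimension $d+1$ require $\exp(\Omega((p^2d)^{1/3}))$ examples (Theorem 2).

**Optimality of the exponent.** For $p$ bounded away from $1$, we show that $\mathrm{poly}(d/\varepsilon)\cdot\exp(O(p^2d))$ examples suffice for error $\varepsilon$, even against adaptive resetting (Theorem 10). This determines the logarithm of the worst-case sample complexity up to a constant factor, jointly in $p$ and $d$ (Corollary 3). The upper bound is information-theoretic.

**Comparison with earlier targeted attacks.** The attacks of [MM17, MDM18, MMM19] amplify an error $\mu$ that the learner already has. The guarantee for the resetting attack of [MDM18] is at most $2\mu$, and the tampering attack of [MMM19] reaches $\mu^{1-p}$. Since learners can achieve $\mu=O(d/n)$, these results give no superpolynomial lower bound for constant $p$.

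The closest lower bounds are those of Blum, Hanneke, Qian and Shao [BHQS21], whose adversary inserts arbitrary correctly labeled examples. They show that halfspaces are then unlearnable, and that exponentially many examples are needed even with a margin. Gao, Karbasi and Mahmoody [GKM21] and Hanneke et al. [HKM+22] let the adversary replace an $\eta$ fraction of the sample arbitrarily. The optimal error in that model is $\Theta(\eta d)$ [HKM+22]; see [CKMW25] for the agnostic case. All of these adversaries can supply examples that $D$ would essentially never produce, so the bounds do not apply to resetting. Recent work on monotone corruptions [LPS26] concerns the non-targeted setting. To our knowledge, no lower bound superlinear in $d$ was known for resetting.

#### 1.1.1 Ideas behind the lower bound and our approach

We build a finite graph whose vertices are pairs of a target and a distribution. Each possible test point selects an edge. The two targets on that edge disagree on the test point, while the two distributions agree within a factor $1\pm O(p)$ outside a set of mass $O(1/m)$. Resetting moves both distributions to their average. Pairing the target with a mirror image chosen by the test point is an idea used in [BHQS21]. The new difficulty is that neighbors must share almost all of their data, and flipping one label after another then tends to shatter a large set. We prevent this in three steps.

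1. **Weights drift downward.** Along a path in the graph, the log-weight of a point takes steps of size $\Theta(p)$ with drift $-\Theta(p^2)$. A point that becomes very light is replaced. Each step offers only $\mathrm{poly}(m)$ choices, so no long path keeps more than $O(p^{-2}\log m)$ points alive.
2. **Replaced points keep their labels for a while.** Labels revert to $0$ at staggered distances. On an infinite tree, this gives a class of VC dimension $O(p^{-2}\log m)$.
3. **The tree is folded into a finite graph.** We need this in order to choose a uniformly random target. We use the covering argument behind M. Hall's theorem [Sta83], followed by a mod-2 homology cover as in [AGS12]. Otto [Ott12] builds finite covers for a related purpose.

The upper bound adapts the one-inclusion graph [HLW94]. It couples the attacked sample to a clean one by the soft local times of Popov and Teixeira [PT15]. The factor $p^2$ comes from the Carne–Varopoulos argument [Car85, Var85].

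## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. An example is a pair $z=(x,y)\in\mathcal X\times\{0,1\}$. Distributions are discrete, and $D(z)$ is the probability of $z$ under $D$. A sequence of examples is *realizable* by $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ if some $h\in\mathcal H$ agrees with all of them. A distribution is realizable if its support is.

**Definition 1 (Targeted $p$-resetting [MDM18]).** A test example $(x,y)\leftarrow D$ is shown to the adversary, whose strategy may depend on $D$. Then $n$ training examples are drawn from $D$ in turn. For each one, with independent probability $p$, the adversary inspects it and chooses whether to keep it or replace it by a fresh draw from $D$. Let $\widehat S$ be the resulting sequence. The *targeted error* of a learner $L$ is
$$\Pr[L(\widehat S)(x)\ne y],$$
where the probability includes the choice of $(x,y)$. The attack is *memoryless* if each choice depends only on the test example, the current example and fresh coins.

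**Definition 2 (Worst-case sample complexity).** Let $n(d,p)$ be the least $n$ such that every class of VC dimension at most $d$ has a learner that uses $n$ examples and has targeted error at most $1/4$, for all realizable $D$ and all $p$-resetting attacks.

**The effect of resetting.** If the adversary resets $z$ with probability $r(z)$ when it has the chance, the delivered example has law
$$Q(z)=D(z)\,\bigl(1-p\,r(z)+p\,\mathbf E_D[r]\bigr).\tag{1}$$
So, given the test example and the previously delivered examples, the law of the next example lies between $(1-p)D$ and $(1+p)D$.

### 2.1 Concentration Bounds and Combinatorial Tools

We use the following standard facts.

- **Hoeffding's inequality.** A sum $B$ of $t$ independent uniform signs satisfies $\Pr[|B|\ge a]\le2e^{-a^2/(2t)}$.
- **Doob's inequality.** A rate-one Poisson process $N$ satisfies $\Pr[\sup_{t\le T}|N(t)-t|\ge a]\le T/a^2$.
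- **Sauer's lemma [Sau72].** A class of VC dimension $d$ induces at most $(t+1)^d$ labelings of $t$ instances.
- **The local lemma [EL75].** Suppose each of finitely many events has probability at most $q$ and is mutually independent of all but $b$ others. If $eq(b+1)\le1$, then with positive probability none of them occurs.
- **Graphs of large girth.** For $s\ge3$ and every $k$, there is a finite simple $s$-regular graph of girth greater than $k$ with a proper edge coloring by $s$ colors. (Apply König's theorem to the bipartite double cover of a graph from [ES63].)

## 3 Exponential Lower Bounds from Targeted $p$-Resetting Attacks

### 3.1 The Statement of Results

**Theorem 1 (Exponential lower bound).** *Let $p\in(0,1]$, and let $m\ge(100/p)^5$ be an integer. There is a binary class on a finite domain, of VC dimension at most $3\cdot10^5\,p^{-2}\ln m$, with the following property. For every $n$ and every learner, there are a realizable distribution and a memoryless $p$-resetting attack under which the targeted error is at least*
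$$\frac12-\frac{4n}{m}.$$

**Theorem 2 (Halfspaces).** *Let $p\in(0,1]$ and $t=(p^2d/128)^{1/3}$. For every $n\ge1$ and every learner for halfspaces in $\mathbb R^{d+1}$, there are a realizable distribution and a memoryless $p$-resetting attack under which the targeted error is at least $1/2-4ne^{-t}$.*

Theorem 1 and the learner of Section 4 together give the following.

**Corollary 3.** *Fix $p_0<1$. For all $d\ge4$ and $p\in(0,p_0]$,*
$$\ln n(d,p)=\Theta(p^2d+\ln d),$$
*with constants depending only on $p_0$.*

*Proof.* The upper bound is Theorem 10 with $\varepsilon=1/12$.

Even without an attack, uniformly random labels on $d$ shattered points force error at least $(1-n/d)/2$. Hence $n(d,p)\ge d/2$, which suffices when $p^2d\le10^7\ln d$.

Otherwise $d>10^7$ and $p>d^{-1/2}$. Then $m=\lfloor\exp(p^2d/(3\cdot10^5))\rfloor\ge d^{33}\ge(100/p)^5$, and Theorem 1 gives $n(d,p)\ge m/16$. ∎

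### 3.2 The Resetting Attack, and the Case of Halfspaces

Both theorems use the same attack.

**Definition 3 (Close distributions).** Distributions $D,D'$ over examples are *$(p,\delta)$-close* if there is a set $\mathcal W$ with $D(\mathcal W),D'(\mathcal W)\ge1-\delta$ on which $e^{-p/2}\le D'(z)/D(z)\le e^{p/2}$.

**Lemma 4 (Pairing).** *Let $(h_v,D_v)_{v\in\mathcal V}$ be a finite family in which $D_v$ is labeled by $h_v$. Give the pair $(v,x)$ the mass $D_v(x,h_v(x))/|\mathcal V|$. Suppose that, apart from total mass at most $\eta$, these pairs are partitioned into couples $\{(v,x),(v',x)\}$ such that:*

- *the two members have equal mass;*
- *$h_v(x)\ne h_{v'}(x)$;*
- *$D_v$ and $D_{v'}$ are $(p,\delta)$-close.*

*Then there are memoryless $p$-resetting attacks, one for each $v$, under which the targeted error of every learner, averaged over $v$, is at least $1/2-n\delta-\eta/2$.*

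*Proof.* Fix a couple, with distributions $D,D'$ and set $\mathcal W$. Let $g=(1+D'/D)/2$ on $\mathcal W$ and $g=1$ elsewhere. When the distribution is $D$ and the test point is $x$, the adversary resets $z$ with probability
$$r(z)=\frac1p\left(\frac{1+e^{p/2}}2-g(z)\right).$$
This is well defined because $0\le r\le\sinh(p/2)/p\le1$.

By (1), the delivered examples are independent with law $Q=D\cdot(g+1-\mathbf E_Dg)$. Here
$$|1-\mathbf E_Dg|=|D(\mathcal W)-D'(\mathcal W)|/2\le\delta/2.$$
Define the attack on $D'$, and its law $Q'$, symmetrically. On $\mathcal W$, both $Q$ and $Q'$ are at least $(1-\delta)(D+D')/2$. Their statistical distance is therefore at most $1-(1-\delta)^2\le2\delta$.

The two training sequences are thus within statistical distance $2n\delta$, while the correct answers at $x$ differ. So the two error probabilities sum to at least $1-2n\delta$. Summing over the couples proves the lemma. ∎

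*Proof of Theorem 2.* The claim is trivial for $t<1$. Assume $t\ge1$, so that $d\ge128t$. Set $\alpha=4t/d$ and $\Delta=\sqrt{2dt}$. Then $\alpha\Delta=p/2$ and $\Delta\le d/8$.

Let $q$ be the distribution on $\mathbb Z+\frac12$ given by
$$q(\gamma)\propto\exp\bigl(-\alpha\,\bigl|\,|\gamma|-d/2\,\bigr|\bigr).$$
Moving a value with $|\gamma|\le d/8$ away from zero by $\lceil d/4\rceil$ multiplies its probability by at least $e^t$. The same holds for moving a value with $|\gamma|>d$ toward zero by that amount. Both maps are injective, so each of these two sets has probability at most $e^{-t}$.

For $w\in\mathbb Z^d$, let $h_w(u,b)=\mathbf 1[b>\langle w,u\rangle]$. The distribution $D_w$ draws a uniform $u\in\{\pm1\}^d$ and an independent margin $\gamma\leftarrow q$. It outputs the instance $(u,\langle w,u\rangle+\gamma)$, labeled by $h_w$. Let $w$ range over $[M]^d$, where $M\ge de^t$.

Suppose the test point $x=(u,b)$ has margin $|\gamma|<d$ under $w$. Couple $(w,x)$ with $(w',x)$, where
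$$w'=w+\operatorname{sign}(\gamma)\,u.$$
Under $w'$, the margin of $x$ has the opposite sign and absolute value $d-|\gamma|$. So this map is an involution that changes the label and preserves the mass. The pairs with $|\gamma|>d$ or $w'\notin[M]^d$ have total mass at most $2e^{-t}$.

Let $\mathcal W$ consist of the examples $((u',b'),y')$, with $u'\in\{\pm1\}^d$ and $b'\in\mathbb Z+\frac12$, that agree with both $h_w$ and $h_{w'}$ and satisfy $|\langle u,u'\rangle|\le\Delta$. The two margins of such an example differ by at most $\Delta$. Its two probabilities therefore differ by a factor of at most $e^{\alpha\Delta}=e^{p/2}$.

Under either distribution, an example outside $\mathcal W$ has $|\langle u,u'\rangle|>\Delta$ or a margin of absolute value at most $\Delta$. This has probability at most $2e^{-t}+e^{-t}$. Lemma 4 now gives error at least $1/2-3ne^{-t}-e^{-t}$. ∎

### 3.3 The Hard Class (Ideal Version)

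We turn to Theorem 1. For the rest of Section 3, set
$$k=\lceil4096\,p^{-2}\ln m\rceil\le4097\,p^{-2}\ln m.$$
Since $\ln m\le2m^{1/5}$, the assumption on $m$ gives $m/\ln m\ge5\cdot10^7p^{-4}$. Hence
$$3k/m\le p^2/800.\tag{2}$$

#### 3.3.1 A graph of slowly changing distributions

We call the elements of $[s]$ *names*. In the next lemma, $w_v$ gives their weights and $b_v$ their labels. The set $K_e$ lists the names whose points will be replaced when the edge $e$ is crossed.

**Lemma 5.** *For some $s$, there is a finite connected simple graph $G$ with edges colored by $[s]$, such that each vertex meets exactly one edge of each color. Each vertex $v$ carries a distribution $w_v$ on $[s]$ and a vector $b_v\in\{0,1\}^s$, and each edge $e$ carries a set $K_e\subseteq[s]$. They satisfy the following.*

1. *If $e=uv$ has color $j$, then $b_u$ and $b_v$ differ exactly at $j$. Moreover, $w_u(j)=w_v(j)$ and $j\notin K_e$.*
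2. *For such an edge, $e^{-p/2}\le w_u(i)/w_v(i)\le e^{p/2}$ for all $i$, and $w_u(K_e\cup\{j\})\le4/m$.*
3. *On every non-backtracking walk with $k$ edges, fewer than $3k$ names avoid all the sets $K_e$.*

*Proof.* **Slots and weights.** Let $a=e^{p/4}$, and define $\ell^*$ by $a^{\ell^*-1}<m\le a^{\ell^*}$. For each $0\le\ell<\ell^*$, create $c_\ell=\lceil ma^\ell\rceil\le m^2$ disjoint pairs of *slots*. In each pair, one slot has level $\ell$ and the other has level $\ell+1$.

Let $\Omega$ be the set of all slots, and let $\sigma$ be the involution that swaps each pair. Every level has at least $m$ slots, and $s:=|\Omega|\le2\ell^*m^2\le m^3$.

Give a slot at level $\ell$ the weight $a^{-2\ell}/Z$, where $Z\ge c_0=m$ makes the weights sum to one. Each slot has weight at most $1/m$. The whole of level $\ell^*$ has weight at most $m^2a^{-2\ell^*}/m\le1/m$.

**Random moves.** Take an $s$-regular graph $G_0$ of girth greater than $k$, properly edge-colored by $\Omega$. For each edge $e$, independently choose a uniform level-preserving permutation $\beta_e$ of $\Omega$. Put $\sigma_e=\beta_e\sigma\beta_e^{-1}$.

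Fix a directed path with $k$ edges, and move slots along it by applying the maps $\sigma_e$ in order. Say that a slot *lasts* if it is never at level $\ell^*$. We bound the probability that $k$ given slots all last.

Let $\phi(\ell)=a^{-\ell/2}$ and $c_{-1}=0$. For $0\le\ell<\ell^*$,
$$\frac{c_\ell\,a^{-1/2}+c_{\ell-1}\,a^{1/2}}{c_\ell+c_{\ell-1}-k}\le\frac{1+1/m}{1-k/m}\cdot\frac1{\cosh(p/8)}\le e^{3k/m-p^2/192}\le e^{-p^2/256}.\tag{3}$$
For $\ell\ge1$, the first inequality uses $ma^\ell\le c_\ell\le(1+1/m)ma^\ell$. For $\ell=0$, it uses $a^{-1/2}\le1/\cosh(p/8)$. The other two use $\ln\cosh x\ge x^2/3$ on $[0,1]$, and (2).

Consider $k$ distinct slots at levels $\ell_1,\dots,\ell_k<\ell^*$. Every possible tuple of their images under $\beta_e^{-1}$ has probability at most $\prod_i(c_{\ell_i}+c_{\ell_i-1}-k)^{-1}$. By (3), after one move the expected product of their $\phi$-values is at most $e^{-p^2k/256}\prod_i\phi(\ell_i)$.

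Follow this product along the path, setting it to zero once any of the $k$ slots reaches level $\ell^*$. It starts at most $1$, and the moves are independent. If all $k$ slots last, it ends at least $m^{-k/2}$. By Markov's inequality and a union bound, the probability that some $k$ slots last is at most
$$s^k\,m^{k/2}\,e^{-p^2k^2/256}\le m^{-12k}.$$

A path shares an edge with at most $2k^2s^{k-1}\le m^{3k}$ directed paths of length $k$. By the local lemma, we can fix the maps $\sigma_e$ so that fewer than $k$ slots last on every such path.

**The graph $G$.** If $e$ has color $\omega\in\Omega$, obtain $\pi_e$ from $\sigma_e$ by making $\omega$ and $\sigma_e(\omega)$ fixed points. Then $\pi_e$ is an involution that changes levels by at most one.

The vertices of $G$ are triples $(v_0,\nu,b)$, where $v_0$ is a vertex of $G_0$, $\nu:[s]\to\Omega$ is a bijection, and $b\in\{0,1\}^s$. For a name $j$, let $e=v_0v_0'$ be the edge at $v_0$ with color $\nu(j)$. Join $(v_0,\nu,b)$ by an edge of color $j$ to
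$$(v_0',\ \pi_e\circ\nu,\ b\text{ with bit }j\text{ flipped}).$$
This rule is symmetric because $\pi_e$ is an involution that fixes $\nu(j)$. Keep one connected component.

At the vertex $(v_0,\nu,b)$, the label vector is $b$, and name $i$ has the weight of the slot $\nu(i)$. For an edge of color $j$, its set $K$ contains the names $i\ne j$ that are at level $\ell^*$ at either end.

Property 1 is immediate. Property 2 holds because $a^2=e^{p/2}$ and $2+e^{p/2}<4$.

For property 3, note that a non-backtracking walk of length $k$ projects to a path of $G_0$. At most $2k$ names ever occupy one of the two modified slots of the edge being crossed. Every other name moves by the maps $\sigma_e$, and it avoids all the sets $K_e$ only if its slot lasts. ∎

#### 3.3.2 A class on an infinite tree

**Construction 4 (The ideal class).** Let $T$ be the universal covering tree of $G$. Lift the colors and the data $w_v,b_v,K_e$ to $T$.

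For each name $j$, delete from $T$ the edges $e$ with $j\in K_e$. Each connected component $C$ of what remains, including each isolated vertex, defines a *point* $x=(j,C)$. We call $C$ the *core* of $x$.

A vertex $v$ *sees* $x$ if $\operatorname{dist}(v,C)\le kj$. Let $v_C$ be the vertex of $C$ nearest to $v$, and define
$$h_v(x)=\begin{cases}b_{v_C}(j)&\text{if $v$ sees $x$,}\\0&\text{otherwise.}\end{cases}$$

Each vertex lies in exactly one core for each name, so it sees finitely many points. The vertices that see $x$ form a subtree, which we denote by $N_x$. By property 3, a path with $k$ edges lies in the cores of fewer than $3k$ points.

**Claim 6.** *The class $\{h_v\}$ has VC dimension less than $64k$.*

*Proof.* Let $\mathcal A$ be a set of $t=64k$ points. Choose a vertex in each of their cores, and let $o$ minimize the sum of the distances to these $t$ vertices. Then each component of $T-o$ contains the whole core of at most $t/2$ points of $\mathcal A$.

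For $r\ge0$, define a labeling of $\mathcal A$ by
$$\tau_r(j,C)=b_{o_C}(j)\cdot\mathbf 1[r+\operatorname{dist}(o,C)\le kj].$$
Each coordinate is monotone in $r$, so there are at most $t+1$ such labelings.

Fix $v$ and put $r=\operatorname{dist}(o,v)$. Let $\mathcal A_v$ be the set of points of $\mathcal A$ whose core lies in the component of $T-o$ containing $v$, with $\mathcal A_o=\emptyset$. We show that $h_v$ and $\tau_r$ differ on at most $4k$ points of $\mathcal A\setminus\mathcal A_v$.

Let $(j,C)\notin\mathcal A_v$. If $o\notin C$, then the path from $v$ to $C$ passes through $o$, and the two labels agree.

The points with $o\in C$ have distinct names. For such a point, suppose the path from $o$ to $v$ stays in $C$ for exactly $q$ edges. Then $v_C$ is the end of this segment, and $\operatorname{dist}(v,C)=r-q$. The two labels agree unless one of the following holds.

- $q\ge k$. This holds for fewer than $3k$ points.
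- $j$ is the color of one of the first $\min\{k,r\}$ edges of the path. This holds for at most $k$ points.
- $r-k<kj<r$. This holds for at most one point.

So there are at most $4k$ exceptions.

The set $\mathcal A_v$ has at most $t+1$ possible values, each of size at most $t/2$. The number of labelings of $\mathcal A$ is therefore at most
$$(t+1)^2\,2^{t/2}\sum_{i\le t/16}\binom ti\le(t+1)^2\,2^{t/2}(16e)^{t/16}\le(t+1)^2\,2^{0.85t}<2^t,$$
since $t\ge128$. ∎

**Claim 7.** *An infinite path of $T$ lies in $N_x$ for fewer than $3k$ points $x$.*

*Proof.* Take a segment with $2ks+k$ edges, and suppose both of its ends see $(j,C)$. If one of the middle $k$ edges were not in $C$, then $C$ would lie on one side of that edge. The end of the segment on the other side would be at distance greater than $ks\ge kj$ from $C$, a contradiction. So the middle $k$ edges lie in $C$, and property 3 applies. ∎

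### 3.4 Making the Ideal Class Finite

Lemma 4 needs a finite family of targets. Let $\Gamma$ be the group of deck transformations of $T\to G$. It acts freely on vertices, reverses no edge, and preserves everything in Construction 4. In particular, it permutes the points and preserves their names.

Call a subgroup $\Lambda\le\Gamma$ *separating* if no vertex sees two different points of the same $\Lambda$-orbit.

**Claim 8.** *There is a separating subgroup $\Lambda_1$ of finite index.*

*Proof.* Let $M$ bound the number of points seen from a vertex. For each $v$, choose an injection $\iota_v$ from the points it sees into $[M]$, such that $\iota_{\gamma v}(\gamma x)=\iota_v(x)$ for all $\gamma\in\Gamma$.

For each directed edge $uv$, choose a permutation $\Pi(u,v)$ of $[M]$ that sends $\iota_u(x)$ to $\iota_v(x)$ whenever both ends see $x$. Make these choices $\Gamma$-invariant, with $\Pi(v,u)=\Pi(u,v)^{-1}$. Extend $\Pi$ to all pairs of vertices by composing along paths.

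Fix a vertex $o$. The map $\gamma\mapsto\Pi(\gamma o,o)$ is a homomorphism to a finite group. Let $\Lambda_1$ be its kernel. For $\gamma\in\Lambda_1$ and every $v$,
$$\Pi(v,\gamma v)=\Pi(\gamma o,\gamma v)\,\Pi(o,\gamma o)\,\Pi(v,o)=\mathrm{id}.$$

Suppose $v$ sees both $x$ and $\gamma x$. Then $\gamma x$ is seen from $v$ and from $\gamma v$, and hence from the whole path between them. So $\iota_v(\gamma x)=\iota_{\gamma v}(\gamma x)=\iota_v(x)$, which gives $\gamma x=x$. ∎

Let $G_1=T/\Lambda_1$. This is a finite simple graph covered by $T$. Let $E_x$ be the image in $G_1$ of the edges of $N_x$. We will use the following property:

> $(\ast)$ If $y\in N_x$ and the edge $yy'$ of $T$ projects into $E_x$, then $y'\in N_x$.

Indeed, some $\Lambda_1$-translate of $x$ is seen from both $y$ and $y'$. Since $y$ also sees $x$, that translate is $x$.

For $u,v\in T$, let $\zeta(u,v)$ be the set of edges of $G_1$ that the projection of the path from $u$ to $v$ traverses an odd number of times. Adding sets modulo 2, we have $\zeta(u,v)+\zeta(v,v')=\zeta(u,v')$. Also, $\zeta$ is $\Lambda_1$-invariant. It follows that $\gamma\mapsto\zeta(v,\gamma v)$ is a homomorphism on $\Lambda_1$ that does not depend on $v$. Its kernel $\Lambda_2$ is separating and has finite index.

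**Construction 5 (The finite class).** Write $[v]$ and $[x]$ for $\Lambda_2$-orbits. There are finitely many of each. The domain is the set of orbits $[x]$, and the class $\mathcal H$ has one hypothesis for each $[v]$:
$$h_{[v]}([x])=\begin{cases}h_v(x')&\text{if $v$ sees some $x'\in[x]$,}\\0&\text{otherwise.}\end{cases}$$
This is well defined because $\Lambda_2$ is separating.

**Claim 9.** *The class $\mathcal H$ has VC dimension less than $67k$.*

*Proof.* Suppose $67k$ orbits are shattered. Some $h_{[u]}$ labels all of them $1$, so they have a set $\mathcal A$ of representatives all seen from $u$. Fix $\mathcal A_0\subseteq\mathcal A$ of size $3k$.

Let $h_{[v]}$ be any hypothesis that equals $1$ on the orbits of $\mathcal A_0$. We will find $v'\in[v]$ with
$$h_{v'}(x)=h_{[v]}([x])\qquad\text{for all }x\in\mathcal A.\tag{4}$$
The ideal class then shatters $\mathcal A\setminus\mathcal A_0$, contradicting Claim 6.

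Let $\mathcal A'\supseteq\mathcal A_0$ be the set of $x\in\mathcal A$ that are seen from some vertex of $[v]$. Put $F=\zeta(u,v)$. If $x\in\mathcal A'$ is seen from $\gamma v$ with $\gamma\in\Lambda_2$, then the path from $u$ to $\gamma v$ lies in $N_x$, and $\zeta(u,\gamma v)=F$. Hence
$$F\subseteq E_x\qquad\text{for every }x\in\mathcal A'.$$

Suppose $F$ contains a cycle. Lift the cycle to an infinite path of $T$ starting at some vertex $y$. For each $x\in\mathcal A_0$, the vertex $y$ sees a $\Lambda_1$-translate of $x$. By $(\ast)$, the whole path sees that translate. These $3k$ translates are distinct, because the points seen from $u$ lie in distinct $\Lambda_1$-orbits. This contradicts Claim 7.

So $F$ is a forest. If $u$ and $v$ have the same image in $G_1$, then all degrees in $F$ are even, and $F$ is empty. Otherwise these two images are its only vertices of odd degree, and $F$ is a path between them.

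In either case, lift $F$ starting from $u$. The lift ends at a vertex $v'\in\Lambda_1v$ with $\zeta(u,v')=F$. Then $\zeta(v,v')=\emptyset$, so $v'\in[v]$. By $(\ast)$, $v'$ sees every point of $\mathcal A'$, which gives (4) on $\mathcal A'$. On $\mathcal A\setminus\mathcal A'$, both sides of (4) are zero. ∎

**Putting things together.** We now prove Theorem 1. By Claim 9, the VC dimension of $\mathcal H$ is less than $67k\le3\cdot10^5p^{-2}\ln m$.

Let $x(v,j)$ be the point with name $j$ whose core contains $v$. The distribution $D_{[v]}$ draws $j\leftarrow w_v$ and outputs the example $([x(v,j)],b_v(j))$. This example agrees with $h_{[v]}$, and different names give different instances.

Let $e=vv'$ be the edge of color $j$ at $v$. By property 1 of Lemma 5, $x(v,j)=x(v',j)$, and this point has the same mass and opposite labels at the two ends. Couple $([v],[x(v,j)])$ with $([v'],[x(v,j)])$. These couples partition all pairs of positive mass.

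Every name outside $K_e\cup\{j\}$ gives the same labeled example at $v$ and at $v'$. By property 2, $D_{[v]}$ and $D_{[v']}$ are therefore $(p,4/m)$-close. Lemma 4, with $\eta=0$, gives average error at least $1/2-4n/m$. Some $[v]$ attains at least the average. ∎

## 4 Feasibility of Learning with a Matching Exponent

We now show that the exponent in Theorem 1 cannot be improved. The idea is to view the attacked sample as a reordering of a clean sequence, in which each position changes by a bounded factor.

### 4.1 Definitions

Fix a class $\mathcal H$ of VC dimension at most $d$, where $d\ge1$, and fix $p,\varepsilon\in(0,1)$. In this section we use the parameters
$$\lambda=\ln\frac{1+p}{1-p},\qquad\theta=\lambda+\frac3{\sqrt d},\qquad k=\Bigl\lceil\max\bigl\{(4d/\varepsilon)^4,\ e^{200\theta^2d}\bigr\}\Bigr\rceil,\qquad n=\lceil e^\theta k^3\rceil.$$
Since $\theta^2d\ge3\theta$ and $k\ge256$, we have $e^\theta n\le k^4$. Let $\rho(t)=\ln\max\{k,t\}$.

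**Definition 6 (Pools and explanations).** A *pool* is a realizable sequence $U$ of $k^4$ examples. A *marked pool* is a pair $(U,i)$ with $i\in[k]$. It *explains* a sample $S$ of length $n$ and an instance $x$ if $U_i$ has instance $x$ and there is an injection $\psi:[n]\to[k^4]\setminus\{i\}$ such that:

- $S_j=U_{\psi(j)}$ and $|\rho(\psi(j))-\rho(j)|\le\theta$ for all $j\in[n]$;
- the image of $\psi$ contains $[k^3]\setminus\{i\}$.

**Definition 7 (Links).** A *link* between marked pools $(U,i)$ and $(U',i')$ is a bijection $\varphi$ between two subsets of $[k^4]$, both containing $[k^3]$, such that:

- $\varphi(i)=i'$, and $U'_{i'}$ is $U_i$ with its label flipped;
- $U'_{\varphi(j)}=U_j$ for every other $j$ in the domain of $\varphi$;
- $|\rho(\varphi(j))-\rho(j)|\le2\theta$ throughout the domain.

Links are undirected: the reverse direction uses $\varphi^{-1}$. Realizability implies $U\ne U'$.

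If two marked pools explain the same $(S,x)$ and give $x$ different labels, then they are linked. The link is $\psi'\circ\psi^{-1}$, extended by $i\mapsto i'$.

### 4.2 Our Results

**Theorem 10 (Matching upper bound).** *There is a deterministic learner for $\mathcal H$ that uses*
$$n\le(2d/\varepsilon)^{O(1)}\cdot\exp\bigl(O(\lambda^2d)\bigr)$$
*examples and has targeted error at most $3\varepsilon$, for every realizable distribution and every $p$-resetting attack.*

For $p$ bounded away from $1$, we have $\lambda=O(p)$. The proof uses two lemmas.

**Lemma 11 (A clean explanation exists).** *The attacked sample $\widehat S$ and the test example $(x,y)$ can be coupled with $U\leftarrow D^{k^4}$ and a uniform $i\in[k]$ independent of $U$, so that $U_i=(x,y)$, and $(U,i)$ explains $(\widehat S,x)$ with probability at least $1-\varepsilon$.*

*Proof.* We use the soft local time coupling [PT15]. For each $z$ in the support of $D$, take a Poisson process of rate $D(z)$. These processes are independent of each other and of the test example. Listing all arrivals in order gives an i.i.d. sequence $V_1,V_2,\dots$ from $D$. Let $N(t)$ be the number of arrivals in $[0,t]$.

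Give each process a pointer that starts at $0$. After $j-1$ examples have been delivered, move the pointer of $z$ at speed
$$g_j(z)=\frac{\Pr[\widehat S_j=z\mid\widehat S_{<j},(x,y)]}{D(z)}\in[1-p,1+p].$$
When some pointer reaches a new arrival, deliver that example as $\widehat S_j$. By memorylessness, the waiting times are independent exponentials with rates $D(z)g_j(z)$. These rates sum to one, so $\widehat S$ has the correct law.

Let $\psi(j)$ be the position in $V$ of the arrival delivered at step $j$, and let $\tau$ be the time of delivery. At that time all pointers lie in $[(1-p)\tau,(1+p)\tau]$. Therefore
$$j,\ \psi(j)\in\bigl[N((1-p)\tau),\ N((1+p)\tau)\bigr],\tag{5}$$
and the first $N((1-p)\tau)$ entries of $V$ have all been delivered.

Apply Doob's inequality on $[0,2^{r+1}k]$ with deviation $2^rk/(2\sqrt d)$, for each $r\ge0$. Except with probability $\sum_r8d/(2^rk)=16d/k\le\varepsilon$, we get
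$$|N(t)-t|\le\frac{\max\{k,t\}}{2\sqrt d}\qquad\text{for all }t\ge0.$$
In that case $|\rho(N(t))-\rho(t)|\le1/\sqrt d$ for all $t$. So $\rho$ varies by at most $\lambda+2/\sqrt d$ on the interval in (5). Taking $j=n$ shows that the first $k^3$ entries of $V$ are delivered.

Finally, insert the test example into $V$ at a uniform position $i\in[k]$, and let $U$ be the first $k^4$ entries. Then $U$ is i.i.d. and independent of $i$. The insertion changes each $\rho(\psi(j))$ by at most $1/k\le1/\sqrt d$. On the event above, every $\psi(j)$ is thus at most $e^\theta n\le k^4$, and all conditions of Definition 6 hold. ∎

**Lemma 12 (Few marks cover all links).** *There is a set $\mathcal C$ of marked pools that contains an endpoint of every link and, for each pool $U$, contains at most $2\varepsilon k$ pairs $(U,i)$.*

*Proof.* Each constraint involves finitely many membership decisions. By compactness, it suffices to treat a finite set of links.

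Consider assigning nonnegative values to the marked pools so that the endpoints of each link sum to at least $1$. Suppose this can be done with total value at most $\varepsilon k$ on every pool. Then the marked pools of value at least $1/2$ form the required set.

Suppose it cannot. By linear programming duality, there are link weights $y_e\ge0$ and a distribution $\pi$ on pools such that
$$\sum_ey_e>\varepsilon k,\qquad\sum_{e\text{ at }(U,i)}y_e\le\pi(U)\quad\text{for all }(U,i).$$
We derive a contradiction with Sauer's lemma.

**A reversible walk.** Let $\deg(U)$ be the total weight of the links at $U$. Repeatedly delete any pool whose current degree is at most $\varepsilon k\,\pi(U)$, together with its links. This removes total weight at most $\varepsilon k$, so some links remain.

Run the stationary random walk $U^0,\dots,U^J$ for $J=4d$ steps on what remains, choosing links in proportion to their weights. This walk is reversible. Given the past, each position is the flipped one in the next step with probability at most
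$$\pi(U)/\deg(U)<1/(\varepsilon k).\tag{6}$$
We follow individual entries along the walk using the maps $\varphi$. An entry is lost if it falls outside the domain of a map.

**Entries move slowly.** Let $c\in\{k,k^2\}$ and $1\le t\le J$. We claim that
$$\mathbf E\bigl[\#\{\text{entries in }[c]\text{ at time }0\text{ and at a position}>ck\text{ at time }t\}\bigr]\le2/k^2.\tag{7}$$

We use Carne's argument [Car85]. Give each pair $(U,j)$, for $j\in[k^4]$, the stationary probability of $U$ as its measure. The motion of an entry is a substochastic kernel $P$ on these pairs. Since reversed links use inverse maps, $P$ is a self-adjoint contraction.

The left side of (7) equals $\langle\mathbf 1_A,P^t\mathbf 1_{A'}\rangle$, where $A=\{j\le c\}$ and $A'=\{j>ck\}$. Both indicators have norm at most $k^2$.

Let $T_r$ be the Chebyshev polynomial defined by $T_r(\cos\alpha)=\cos r\alpha$, and let $B$ be a sum of $t$ uniform signs. The identity $\cos^t\alpha=\mathbf E\cos(B\alpha)$ gives $P^t=\mathbf E\,T_{|B|}(P)$. Also $\|T_r(P)\|\le1$.

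Moving from $A$ to $A'$ increases $\rho$ by more than $\ln k$, and one step changes $\rho$ by at most $2\theta$. Since $T_r$ has degree $r$, we have $\langle\mathbf 1_A,T_r(P)\mathbf 1_{A'}\rangle=0$ for $r\le(\ln k)/(2\theta)$. By Hoeffding's inequality and the choice of $k$, the left side of (7) is at most
$$2k^4\exp\left(-\frac{\ln^2k}{32\theta^2d}\right)\le2k^{-2}.$$

By reversibility, (7) also holds backward in time. Entries in $[k^3]$ can always be followed one more step in either direction. A union bound now shows that, except with probability $2J^2/k^2\le1/4$, both of the following hold:

- Every entry that starts in $[k^2]$ stays in $[k^3]$ until time $J$.
- For each $t$, the entry flipped at step $t$ traces back to a position $a_t\in[k^2]$ of $U^0$.

**Too many labelings.** Condition on $U^0$. Whenever the entry flipped at step $t$ does not trace back to $[k^2]$, leave $a_t$ undefined. By (6), given the past, $a_t$ equals any fixed position with probability at most $1/(\varepsilon k)$. So some position repeats with probability at most $J^2/(\varepsilon k)\le1/4$.

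Call a $J$-element set $Y\subseteq[k^2]$ *flippable* if flipping the labels at $Y$ in the first $k^2$ entries of $U^0$ gives a realizable sequence. If both events above hold and no position repeats, then $\{a_1,\dots,a_J\}$ is flippable, because all the resulting examples occur in $U^J$. Averaging over $U^0$, this happens with probability at least $1/2$.

On the other hand, for each $U^0$, Sauer's lemma allows at most $(2k^2)^d$ flippable sets. Each of them equals $\{a_1,\dots,a_J\}$ with probability at most
$$\frac{J!}{(\varepsilon k)^J}\le\left(\frac{4d}{\varepsilon k}\right)^{4d}\le k^{-3d}.$$
The total probability is at most $(2/k)^d<1/2$, a contradiction. ∎

*Proof of Theorem 10.* Fix $\mathcal C$ as in Lemma 12. Given $\widehat S$, the learner labels an instance $x$ as follows. If some marked pool $(U,i)\notin\mathcal C$ explains $(\widehat S,x)$, it outputs the label of $U_i$. Otherwise it outputs $0$.

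This rule is well defined. Two explanations with different labels are linked, so one of them belongs to $\mathcal C$.

Now take the coupling of Lemma 11. The learner is correct whenever $(U,i)$ explains $(\widehat S,x)$ and lies outside $\mathcal C$. The first condition fails with probability at most $\varepsilon$. The second fails with probability at most $2\varepsilon$, because $i$ is uniform and independent of $U$.

Finally, $n\le k^4$ and $\theta^2d\le2\lambda^2d+18$, which gives the stated sample size. ∎

## 5 Open Questions

**The exact exponent for halfspaces.** For constant $p$, Theorems 2 and 10 place the sample complexity of halfspaces between $\exp(\Omega(d^{1/3}))$ and $\exp(O(d))$. Which exponent is correct?

**Small error.** Corollary 3 concerns constant error, and we did not optimize the power of $1/\varepsilon$ in Theorem 10. For fixed $d$ and $p$, can the targeted error be made $O(1/n)$?

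**Efficient learners below the threshold.** When $p=O(\sqrt{(\log d)/d})$, polynomially many examples suffice. Can halfspaces also be learned to error $\varepsilon$ in time $\mathrm{poly}(d/\varepsilon)$ throughout this range?
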